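\documentclass{article}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.3in,9in}]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^\intercal}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\SetKwInput{KwInput}{Input}
\SetKwFor{Loop}{repeat}{times}{end}

\title{\textbf{Non-Sparse PCA without a Warm Start:\\
The Cost of Initializing Cone Projected Power Iteration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
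\maketitle

\begin{abstract}
We study the recovery of a principal eigenvector that lies in a convex cone
$K\subset\R^p$ from an arbitrarily perturbed positive semidefinite matrix. Let
$\eta$ be the cone-restricted norm of the perturbation divided by the eigengap.
Yi and Neykov bounded the error of cone projected power iteration, assuming a
starting vector that is already correlated with the eigenvector. We remove this
assumption, sharpen their error bound, and determine what the removal costs. For
every cone and every $\eta\le1/5$, a randomized algorithm succeeds with
$\exp\{O(\min(\eta^3p,\eta^2\delta))\}$ projections onto $K$, up to a polynomial
factor, where $\delta$ is the statistical dimension of $K$. We prove that the
exponent is optimal, up to a universal constant, among all algorithms that access
$K$ through projections. Over general cones, the largest noise level that can be
handled in polynomial time is thus of order $(\log p/p)^{1/3}$. We also give a
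deterministic polynomial time algorithm for $\eta\le r^{-1/3}/5$, where $r\le p$
counts only the large eigenvalues of the observed matrix.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Power iteration; Principal component
analysis; Convex cone; Initialization; Oracle complexity.}

\section{Introduction}

In high dimensions the leading eigenvector of a noisy matrix can be unrelated to
that of the underlying signal, and accurate estimation requires prior structure.
Convex cones describe many such structures, including sign, order and subspace
constraints. Suppose we observe $A=\bar A+E$, where $\bar A$ has eigengap $\nu$
and its principal eigenvector $\bx$ lies in a convex cone $K$. Only the action of
$E$ on $K$ then matters statistically: maximizing $v\T Av$ over unit vectors of
$K$ is accurate once $\eta=\|E\|_K/\nu$ is small, where $\|E\|_K$ is the
cone-restricted operator norm. This maximization is not a convex problem.

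\citet{yi} analyze the iteration $v_{t+1}=\Pi_KAv_t/\|\Pi_KAv_t\|$ as a
substitute. Their main result (Theorem 4.1) makes no distributional assumption on
$E$. If $\eta\le1/(3+2\sqrt2)$, and $v_0\T\bx\ge c_0$ with $c_0$ above a threshold
$c_{-1}$ of order $\eta$, it bounds the error at termination by
\begin{equation}\label{eq:YN}
\sqrt{\frac{8\eta}{c_0\wedge c_1}}\ \wedge\ \frac{41\eta_T}{c_0\wedge c_1}.
\end{equation}
Here $c_1\le1$, and $\eta_T$ is the analogue of $\eta$ for the tangent cone at
$\bx$. The theorem does not say how to find $v_0$. For a general cone the authors
suggest trying every point of a covering of $K\cap\Sp$. This can take
$e^{\Omega(p)}$ runs, and they note that it is unclear how to construct the
covering even when it is small.

In this paper we keep their deterministic setting and drop the assumption on
$v_0$. Our algorithms take only $A$, a projection routine for $K$ and a budget.
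They attain the error $\sqrt{8\eta}\wedge6\eta_T$, up to a term that is
exponentially small in the budget. Below, ``polynomial'' means polynomial in $p$
and in $\|A\|_{op}/\nu$.
\begin{enumerate}
\item For all $\eta\le1/5$, a randomized algorithm needs a polynomial times
$e^{O(H)}$ projections, where
\[
H=\eta^3p\wedge\eta^2\delta
\]
and $\delta$ is the statistical dimension of $K$ (Theorem \ref{thm:rand}).
\item Every algorithm needs $e^{\Omega(H)}$ projections in the worst case
(Theorem \ref{thm:lower}).
\item A deterministic algorithm runs in polynomial time if $\eta\le r^{-1/3}/5$,
where $r$ is the number of eigenvalues of $A$ above the midpoint of the eigengap
(Theorem \ref{thm:det}).
\end{enumerate}
The term $\eta^2\delta$ comes from Gaussian restarts and is elementary. The main
new point is the cubic term. A random direction has correlation about $p^{-1/2}$
with $\bx$, which suggests that $\eta\approx p^{-1/2}$ is the limit for polynomial
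time. The true limit is $\eta\approx p^{-1/3}$.

The starting vectors we find have correlation only $2\eta$ with $\bx$, and for
such vectors \eqref{eq:YN} is vacuous. We therefore also prove a local theorem
with the sharp threshold on $v_0\T\bx$, linear convergence, and a limiting error
that does not depend on the start (Theorem \ref{thm:local}).

\subsection{Related Work}

Cone constrained PCA was introduced by \citet{deshpande}, who analyze a projected
power method in the spiked Wigner model from a correlated start.
\citet{montanari} treat the non-negative orthant. \citet{liu} prove linear
convergence of a projected power method under generative priors, again from a
correlated start. \citet{wang} study unions of subspaces in the spiked Wishart
model, with initializations for particular structures. \citet{cai} bound minimax
risks under general constraints, using an estimator defined by global
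optimization. These works concern random noise. The closest result to ours is that
of \citet{yi}, and we know of no earlier matching bounds on the cost of
initialization under arbitrary noise.

Several of our tools are borrowed. The use of Moreau's decomposition in one step
of the iteration, the monotonicity of $v_t\T Av_t$, and the choice among several
runs by their quadratic form all appear in \citet{yi}. Our recursion for the
tangent of the angle is a conic version of the one in \citet{hardt}. The
deterministic search follows the round-or-cut principle \citep{carr}, with an
inner loop in the style of the perceptron and of \citet{gilbert}. Both searches
update a matrix by the relaxation method \citep{agmon,motzkin}. Boosting a
correlation by random restarts, and hiding a spike on a round body, are known from
the oracle complexity of the diameter \citep{brieden}; see \citet{bhattiprolu} for
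general quadratic forms. Those results concern approximation ratios and have no
spectral promise. Here the promise on $\|E\|_K$ has to be exploited by the
algorithms and respected by the hard instances, and this is what produces the
exponent $\eta^3p$.

\subsection{Organization}

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:warm} analyzes the
iteration when a warm start is available. Section \ref{sec:cold} gives the two
algorithms that find one, with their guarantees. Section \ref{sec:lower} contains
the lower bound and examples, and Section \ref{sec:disc} discusses limitations.
The proofs are in the appendix.

\section{Notation and Preliminary}\label{sec:prelim}

\subsection{Problem Formulation}

Let $p\ge2$ and let $K\subset\R^p$ be a closed convex cone. The unknown matrix
$\bar A$ is positive semidefinite with two largest eigenvalues $\lambda>\mu$ and
eigengap $\nu=\lambda-\mu$. Its unit principal eigenvector $\bx$ lies in $K$. We
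observe a positive semidefinite matrix $A=\bar A+E$. The noise $E$ is
deterministic and may depend on $\bx$ and $K$ in any way. The loss of a unit
vector $v$ is
\[
\ell(v)=\|v-\bx\|\wedge\|v+\bx\|.
\]
An algorithm reads $A$ and accesses $K$ by evaluating the Euclidean projection
$\Pi_K$. We work in exact real arithmetic. Running time counts arithmetic
operations, random draws, symmetric eigendecompositions and projections.

\subsection{Notation}

We write $\Ball$ and $\Sp$ for the Euclidean unit ball and sphere, and
$\wedge,\vee$ for minimum and maximum. Matrices carry the trace inner product. For
a cone $D$ let $\|E\|_D=\sup_{u,v\in D\cap\Sp}|u\T Ev|$. The tangent cone at $\bx$
is
\[
T=\{t(v-\bx):t\ge0,\ v\in K\}=K+\R\bx .
\]
Our bounds use the quantities
\[
\eta=\frac{\|E\|_K}{\nu},\qquad \eta_T=\frac{\|E\|_T}{\nu},\qquad
\kappa=\frac{\lambda\vee\|A\|_{op}}{\nu},\qquad
\delta=\mathbb{E}\|\Pi_Kg\|^2,\quad g\sim\mathcal N(0,I_p).
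\]
The number $\delta\le p$ is the statistical dimension of $K$ \citep{amelunxen}.
For $\eta<1/4$, the roots of $a(1-a)=\eta$ are
\[
a_\pm=\frac{1\pm\Delta}{2},\qquad\text{where }\Delta=\sqrt{1-4\eta}.
\]
Since $a_-=\eta/a_+$, we have $\eta\le a_-\le2\eta$. A finite set
$U\subset K\cap\Sp$ is \emph{$\theta$-warm} if $|\ip{\bx}{u}|\ge\theta$ for some
$u\in U$, and \emph{$\theta$-cold} otherwise. The budget $N$ is always an even
integer, and $C$ denotes a universal constant.

\section{The Warm Started Estimator}\label{sec:warm}

We first consider the cone projected power iteration
\begin{equation}\label{eq:iter}
v_{t+1}=\frac{\Pi_KAv_t}{\|\Pi_KAv_t\|}.
\end{equation}

\begin{theorem}[$L_2$ Error Rate from a Warm Start]\label{thm:local}
Let $\eta<1/4$, and let $v_0\in K\cup(-K)$ be a unit vector with
$\ip{\bx}{v_0}>a_-$. Put
\[
t_0=\Big\lceil\frac{2\lambda}{\nu\Delta}\log\frac1{\ip{\bx}{v_0}-a_-}\Big\rceil,
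\qquad
\zeta_t=2\exp\Big(-\frac{\nu\Delta(t-t_0)}{4\lambda}\Big).
\]
Then \eqref{eq:iter} is well defined, and for all $t\ge t_0$ we have
$\ip{\bx}{v_t}\ge1/2$ and
\[
\|v_t-\bx\|\le\big(\sqrt{2a_-}\wedge4\eta_T\big)+\zeta_t
\le\big(2\sqrt\eta\wedge4\eta_T\big)+\zeta_t .
\]
\end{theorem}

The threshold $c_{-1}$ of \citet{yi} solves $c(1-c)=\eta(1+c)$, so
$a_-\le c_{-1}$. The requirement $v_0\in K\cup(-K)$ is implicit in their proof.
Thus Theorem \ref{thm:local} has weaker hypotheses than \eqref{eq:YN} and a
smaller limiting error. The next result shows that none of $1/4$, $a_-$ and
$\sqrt{2a_-}$ can be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\eta>0$ and $\alpha\in[0,1)$ satisfy $\alpha(1-\alpha)\le\eta$. There is an
instance with noise level $\eta$ in which \eqref{eq:iter} has a fixed point $v$
with $\ip{\bx}{v}=\alpha$.
\end{proposition}

Indeed, $\alpha=a_-$ gives a start that never moves, $\alpha=a_+$ gives error
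exactly $\sqrt{2a_-}$, and for $\eta\ge1/4$ every $\alpha\in[0,1)$ is allowed.

Our searches return a list that contains a warm start without identifying it.
Algorithm \ref{alg:list} turns such a list into an estimator.

\begin{algorithm}[ht]
\caption{Cone Projected Power Iteration from a List}\label{alg:list}
\KwInput{$A$, a finite set $U\subset K\cap\Sp$, budget $N$}
Run $N$ steps of \eqref{eq:iter} from each $v_0\in U\cup(-U)$, discarding runs
that meet $\Pi_KAv_t=0$\;
\Return a final iterate $\hat v$ with the largest value of $\hat v\T A\hat v$\;
\end{algorithm}

\begin{proposition}[$L_2$ Error Rate of Algorithm \ref{alg:list}]\label{prop:list}
Let $\eta\le1/5$, and let $U$ be $\theta$-warm for some $\theta>0$ with
$\theta\ge2\eta$. If $N\ge24\kappa\log(4/\theta)$, then
\begin{equation}\label{eq:goal}
\ell(\hat v)\le
\bigg(\sqrt{\frac{8\|E\|_K}{\nu}}\wedge\frac{6\|E\|_T}{\nu}\bigg)
+2e^{-N/(36\kappa)}.
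\end{equation}
\end{proposition}

The factor $\sqrt{\lambda/\nu}$ paid for selection in \citet[Theorem 4.2]{yi} is
absent from \eqref{eq:goal}.

\section{Cone Projected Power Iteration without a Warm Start}\label{sec:cold}

\subsection{Algorithm}

Both searches build a list $U$, initially empty. To \emph{probe} a vector $g$ means
to compute $\Pi_Kg$ and $\Pi_K(-g)$ and to add to $U$ the normalizations of those
that are nonzero. Let $h(g)=\|\Pi_Kg\|\vee\|\Pi_K(-g)\|$. Let $u(g)$ be the
normalization of the longer of $\Pi_Kg$ and $-\Pi_K(-g)$, with $u(g)=0$ if
$h(g)=0$. A probe that fails to find a warm start still gives a constraint on
$\bx$.

\begin{lemma}[Information in a Cold List]\label{lem:cold}
Let $B_*=\bar A-\nu\bx\bx\T$. Suppose that $U$ is $\theta$-cold, where
$2\eta\le\theta\le2/5$. Then
\begin{enumerate}
\item $|\ip{\bx}{g}|\le\theta h(g)$ for every probed vector $g$;
\item $|u\T(A-B_*)v|\le\nu\theta$ for all $u,v\in\conv(U\cup(-U)\cup\{0\})$.
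\end{enumerate}
\end{lemma}

The lemma explains the cube informally. By the first part, no probe separates
$\bx/\theta$ from the symmetric convex hull of $U$. By the second, the quadratic
form of $A-B_*$ is at most $\nu\theta$ on that hull, whereas its value at
$\bx/\theta$ is about $\nu/\theta^2$. The two values differ by a factor
$\theta^{-3}$. Our searches choose their probes so that a discrepancy much larger
than $p$ cannot survive.

Let $\mathcal M=\{j\|A\|_{op}/N:j=0,\dots,N\}$ be a grid of shifts, and put
\[
\mathcal D=\{\Sigma\succeq0:\tr\Sigma=1\},\qquad
\mathcal B_m=\{B:0\preceq B\preceq mI\}.
\]
The Frobenius projections $\Pi_{\mathcal D}$ and $\Pi_{\mathcal B_m}$ each take
one eigendecomposition.

Algorithm \ref{alg:det} maintains a guess $\Sigma$ for $\bx\bx\T$ and rounds it to
a vector $\xi$. It then either separates $\xi$ from the scaled hull of $U$ or
approximates $\xi$ by a point of that hull. As long as $U$ is cold, both outcomes
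yield a direction that moves $\Sigma$ towards $\bx\bx\T$.

\begin{algorithm}[ht]
\caption{Deterministic Search}\label{alg:det}
\KwInput{$A$, budget $N$}
\ForEach{$m\in\mathcal M$ with $m<\|A\|_{op}$}{
 $Q\leftarrow A-mI$, \ $r_m\leftarrow$ number of positive eigenvalues of $Q$\;
 $\theta\leftarrow\frac25r_m^{-1/3}$, \ $\Sigma\leftarrow I/p$\;
 \Loop{$16N^4$}{
  $\xi\leftarrow\Sigma^{1/2}e$, where $e$ is a unit eigenvector for the largest
  eigenvalue of $\Sigma^{1/2}Q\Sigma^{1/2}$\;
  $w\leftarrow0$, \ $G\leftarrow Q/\|Q\|_F$\;
  \Loop{$16N^2$}{
   probe $w$\;
   \If{$\ip{w}{\xi}>\theta h(w)+\|w\|/(2N)$}{
    $G\leftarrow-ww\T/\|w\|^2$, and leave the inner loop\;}
   $w\leftarrow w+\xi-\theta u(w)$\;
  }
  $\Sigma\leftarrow\Pi_{\mathcal D}\big(\Sigma+G/(4N^2)\big)$\;
 }
}
\Return the output of Algorithm \ref{alg:list} on $U$\;
\end{algorithm}

Algorithm \ref{alg:rand} instead maintains a guess $B$ for the background $B_*$.
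It samples from the convex body
\[
\mathcal C=(K+N^{-1}\Ball)\cap\Ball .
\]
A volume argument shows that, with probability at least $e^{-O(1+p\eta^3)}$, a
sample either leads to a warm start or exposes a direction in which $B$ is wrong.
The second outcome can be used only polynomially many times.

\begin{algorithm}[ht]
\caption{Randomized Search}\label{alg:rand}
\KwInput{$A$, budget $N$}
Probe $N$ independent standard Gaussian vectors\;
\ForEach{$m\in\mathcal M$}{
 $B\leftarrow0$\;
 \Loop{$N$}{
  Draw fresh independent $Z_1,\dots,Z_N$, each within total variation distance
  $1/N$ of the uniform law on $\mathcal C$\;
  \For{$i=1,\dots,N$}{
   $v_i\leftarrow\Pi_KZ_i/\|\Pi_KZ_i\|$ and add $v_i$ to $U$ (if $\Pi_KZ_i=0$,
   only set $v_i\leftarrow0$)\;
   probe $g_i=(A-B)v_i$\;
  }
  Choose $i$ maximizing $h(g_i)$, and set
  $W\leftarrow\frac12\big(u(g_i)v_i\T+v_iu(g_i)\T\big)$\;
  $B\leftarrow\Pi_{\mathcal B_m}\big(B+h(g_i)W\big)$\;
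 }
}
\Return the output of Algorithm \ref{alg:list} on $U$\;
\end{algorithm}

Both algorithms run in time polynomial in $N$ and $p$. For Algorithm
\ref{alg:det} this is clear from the loop lengths. For Algorithm \ref{alg:rand},
we have $N^{-1}\Ball\subset\mathcal C\subset\Ball$ and one projection decides
membership in $\mathcal C$, so the samples can be drawn by a standard random walk
(Theorem \ref{thm:sample}).

\subsection{Upper Bound}

Neither algorithm is given a starting vector or any of $\lambda,\mu,\eta,\delta$.

\begin{theorem}[$L_2$ Error Rate of Algorithm \ref{alg:det}]\label{thm:det}
Let $r\ge1$, and suppose that at most $r$ eigenvalues of $A$ exceed
$(\lambda+\mu)/2$; the choice $r=p$ is always valid. If
\[
\nu\ge5r^{1/3}\|E\|_K\qquad\text{and}\qquad N\ge100p\kappa,
\]
then the output of Algorithm \ref{alg:det} satisfies \eqref{eq:goal}.
\end{theorem}

\begin{theorem}[$L_2$ Error Rate of Algorithm \ref{alg:rand}]\label{thm:rand}
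If
\[
\nu\ge5\|E\|_K\qquad\text{and}\qquad
N\ge Cp^2\kappa^2\exp\big\{C(\eta^3p\wedge\eta^2\delta)\big\},
\]
then the output of Algorithm \ref{alg:rand} satisfies \eqref{eq:goal} with
probability at least $1-1/N$.
\end{theorem}

The probability is over the algorithm's own draws. Since $5<3+2\sqrt2$, Theorem
\ref{thm:rand} covers every noise level allowed in \eqref{eq:YN}.

\section{Computational Limits of Cone Constrained Eigenvector Estimation}
\label{sec:lower}

\subsection{Lower Bound}

We now show that the exponent in Theorem \ref{thm:rand} is optimal. The competing
algorithm may be adaptive and randomized, and may use unlimited computation between
projections.

\begin{theorem}[Lower Bound on the Number of Projections]\label{thm:lower}
Let $0<\eta_0\le1/5$, $\delta_0\ge8$ and $H_0=\eta_0^3p\wedge\eta_0^2\delta_0$.
Consider any algorithm that evaluates $\Pi_K$ at most $q$ times and returns
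$\hat v\in\Ball$. There is an instance with $\lambda=\kappa=1$, $\mu=0$,
$\eta\le\eta_0$, $\eta_T\le2\eta_0$ and $\delta\le\delta_0$ on which
\[
\PP\big(|\ip{\hat v}{\bx}|>\eta_0\big)\le(q+2)\,e^{-H_0/64}.
\]
\end{theorem}

\begin{corollary}[Cost of Initialization]\label{cor:law}
Let $0<\eta_0\le1/10$, $\delta_0\ge8$ and $\kappa_0\ge1$. Let $q^*$ be the least
number of projections with which some algorithm achieves $\ell(\hat v)\le1$, with
probability at least $1/2$, on every instance in $\R^p$ with $\eta\le\eta_0$,
$\delta\le\delta_0$ and $\kappa\le\kappa_0$. Then
\[
\tfrac12e^{H_0/64}-2\ \le\ q^*\ \le\ (p\kappa_0)^Ce^{CH_0}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm:rand}, since $\sqrt{8\eta_0}<0.9$.
The lower bound follows from Theorem \ref{thm:lower}, since $\ell(\hat v)\le1$
means $|\ip{\hat v}{\bx}|\ge1/2$.
\end{proof}

Hence, when $\kappa_0$ is polynomial in $p$, polynomially many projections suffice
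if and only if
\[
\eta_0=O\bigg(\Big(\frac{\log p}{p}\Big)^{1/3}\vee
\Big(\frac{\log p}{\delta_0}\Big)^{1/2}\bigg).
\]
For any $r<p$ we may also build the hard instances in $\R^{r+1}$, with $\delta_0$
large, and pad them with zeros. At most $r$ eigenvalues then exceed
$(\lambda+\mu)/2$, and $H_0\ge\eta_0^3r$. So the factor $r^{1/3}$ in Theorem
\ref{thm:det} is optimal for polynomial time up to a factor of order
$(\log p)^{1/3}$.

\subsection{Examples}

\subsubsection{Large Cones}
Let $\delta$ be of order $p$ and $\eta=p^{-1/3}/5$. The covering argument of
\citet{yi} guarantees success after $e^{O(p)}$ runs, and Gaussian restarts (Lemma
\ref{lem:gauss}) after $e^{O(p^{1/3})}$ runs. Algorithm \ref{alg:det} succeeds
deterministically in polynomial time, with error $O(p^{-1/6})$.

\subsubsection{Low Rank Contamination}
Let $E=E_1+E_2$ with symmetric summands, where $E_1$ has rank $k$ and
$\|E_2\|_{op}\le\nu/2$. The matrix $E_1$ may dominate the spectrum of $A$. By
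Weyl's inequality we can take $r=k+1$. Theorem \ref{thm:det} then applies as soon
as $\eta\le(k+1)^{-1/3}/5$, whatever the dimension and the cone.

\subsubsection{Monotone Cone}
Here $\delta=\sum_{i\le p}1/i\le1+\log p$ \citep{amelunxen}. Theorem
\ref{thm:rand} gives polynomial time for all $\eta\le1/5$. The same holds for
every cone with $\delta=O(\log p)$, and no covering has to be constructed.

\section{Discussions}\label{sec:disc}

We have determined, up to a constant in the exponent and a polynomial factor, the
cost of the initialization assumed by \citet{yi}. The result is a worst case
statement. The lower bound concerns algorithms that see $K$ through projections,
and a particular cone or a random noise model can be easier. Our polynomials have
high degree (Algorithm \ref{alg:det} makes $O(N^8)$ projections), and we make no
claim about practical performance.

Two questions remain open. The first is whether $p$ can be replaced by $r$ in the
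exponent of Theorem \ref{thm:rand}; we have shown this only for
$\eta\le r^{-1/3}/5$. The second is whether the whole trade-off can be attained by
a deterministic algorithm.

\appendix

\section{Preliminary Results}

\subsection{Useful Tools}

We use three published results.

\begin{theorem}[\citealp{moreau}]\label{thm:moreau}
We have $z=\Pi_Ky$ if and only if $z\in K$, $\ip{y-z}{z}=0$, and
$\ip{y-z}{k}\le0$ for all $k\in K$.
\end{theorem}

\begin{theorem}[\citealp{dyer}; \citealp{lovasz}]\label{thm:sample}
Let $\mathcal C$ be a convex body with $\tau\Ball\subset\mathcal C\subset\Ball$,
given by a membership oracle. A random point within total variation distance
$\zeta$ of the uniform law on $\mathcal C$ can be generated with a number of oracle
calls and operations polynomial in $p$, $1/\tau$ and $1/\zeta$.
\end{theorem}

\begin{theorem}[{\citealp[Lemma 2.2]{ball}}]\label{thm:cap}
If $b$ is uniform on $\mathbb S^{n-1}$ and $e$ is a unit vector, then
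$\PP(\ip{b}{e}\ge t)\le e^{-nt^2/2}$ for $0\le t<1$.
\end{theorem}

\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}
\item For $k\in K$ we have $\ip{k}{y}\le\ip{k}{\Pi_Ky}$. Also
$\ip{y}{\Pi_Ky}=\|\Pi_Ky\|^2$. Hence
$\|\Pi_Ky\|=\max_{k\in K\cap\Ball}\ip{k}{y}$ and $\ip{g}{u(g)}=h(g)$.
\item We have $0\preceq B_*\preceq\mu I$. For $u,v$ in the convex hull of
$\pm(K\cap\Sp)$,
\[
\big|u\T(A-B_*)v-\nu\ip{\bx}{u}\ip{\bx}{v}\big|\le\nu\eta .
\]
\item Let $v_t\in K\cap\Sp$ and $\rho_t=\|\Pi_KAv_t\|>0$. Then
$v_t\T Av_t\le\rho_t\le v_{t+1}\T Av_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Theorem \ref{thm:moreau}. For part 2, $B_*$ is obtained from
$\bar A$ by replacing the eigenvalue $\lambda$ by $\mu$. The expression inside the
absolute value is $u\T Ev$, and the bound on it passes to convex combinations by
bilinearity. For part 3, part 1 gives $v_t\T Av_t\le\rho_t=v_{t+1}\T Av_t$. Since
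$A\succeq0$, the Cauchy--Schwarz inequality gives
$\rho_t^2\le(v_t\T Av_t)(v_{t+1}\T Av_{t+1})\le\rho_t\,v_{t+1}\T Av_{t+1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cold}}

If $g$ was probed, then $\Pi_Kg$ is zero or a positive multiple of an element of
$U$. Hence $\ip{\bx}{g}\le\ip{\bx}{\Pi_Kg}\le\theta h(g)$, and the same holds for
$-g$. For the second claim, part 2 of Lemma \ref{lem:tools} gives the bound
$\nu(\theta^2+\eta)\le\nu\theta(2/5+1/2)\le\nu\theta$. \qed

\section{Proof of Theorem \ref{thm:local} and Propositions \ref{prop:sharp} and
\ref{prop:list}}

Write $\gamma=\nu/\lambda$, $\alpha_t=\ip{\bx}{v_t}$, $s_t=\sqrt{1-\alpha_t^2}$
and $\rho_t=\|\Pi_KAv_t\|$.

\subsection{Proof of Theorem \ref{thm:local}}

\textbf{1) One step.} Suppose that $\alpha_t\ge\beta$ for some
$\beta\in(a_-,a_+]$. Since $\beta>\eta$,
\[
\ip{\bx}{\Pi_KAv_t}\ge\bx\T Av_t\ge\lambda\alpha_t-\nu\eta>0 .
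\]
So $v_{t+1}$ is defined, $\alpha_{t+1}>0$, and
\begin{equation}\label{eq:step}
\rho_t\alpha_{t+1}\ge\bx\T Av_t,\qquad\rho_t=v_{t+1}\T Av_t .
\end{equation}
Part 2 of Lemma \ref{lem:tools} gives
$\rho_t\le\mu+\nu\eta+\nu\alpha_t\alpha_{t+1}$. Therefore
$F(\alpha_t,\alpha_{t+1})\ge0$, where
\[
F(a,z)=z(\mu+\nu\eta+\nu az)-\lambda a+\nu\eta .
\]
For $|z|\le1$ the function $F$ is non-increasing in $a$, so
$F(\beta,\alpha_{t+1})\ge0$. We subtract
$F(\beta,\beta)=-\nu(1+\beta)\big(\beta(1-\beta)-\eta\big)$ and obtain
\[
(\alpha_{t+1}-\beta)\big[\mu+\nu\eta+\nu\beta(\alpha_{t+1}+\beta)\big]
\ge\nu(1+\beta)(\beta-a_-)(a_+-\beta).
\]
The bracket is positive. As $\eta\le\beta(1-\beta)$, it is at most
$\mu+2\nu\beta\le\lambda(1+\beta)$. Thus
\begin{equation}\label{eq:logistic}
\alpha_{t+1}\ge\beta+\gamma(\beta-a_-)(a_+-\beta).
\end{equation}

\noindent\textbf{2) The bound in terms of $\eta$.} Let $\beta_0=\alpha_0\wedge a_+$
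and $\beta_{t+1}=\beta_t+\gamma(\beta_t-a_-)(a_+-\beta_t)$. By induction and
\eqref{eq:logistic}, $\beta_t\in(a_-,a_+]$ and $\alpha_t\ge\beta_t$. The ratio
$R_t=(a_+-\beta_t)/(\beta_t-a_-)$ satisfies $R_0\le1/(\alpha_0-a_-)$ and
\[
R_{t+1}=R_t\,\frac{1-\gamma(\beta_t-a_-)}{1+\gamma(a_+-\beta_t)}
\le\frac{R_t}{1+\gamma\Delta}\le R_te^{-\gamma\Delta/2}.
\]
So for $t\ge t_0$ we have $R_t\le\zeta_t^2/4\le1$. This gives
$\alpha_t\ge\beta_t\ge1/2$ and $a_+-\beta_t\le R_t$. Consequently
\[
\|v_t-\bx\|^2=2(1-\alpha_t)\le2a_-+\zeta_t^2/2 .
\]

\noindent\textbf{3) The bound in terms of $\eta_T$.} Let $t\ge t_0$ and
$w=\alpha_{t+1}v_{t+1}-\bx$. Then $w\in T$ and $\|w\|=s_{t+1}$, and
\eqref{eq:step} says that $w\T Av_t\ge0$. Splitting $v_t$ and $v_{t+1}$ along
$\bx$ and $\bx^\perp$ gives
$v_{t+1}\T\bar Av_t\le\lambda\alpha_t\alpha_{t+1}+\mu s_ts_{t+1}$. Hence
\[
0\le w\T\bar Av_t+w\T Ev_t
\le-\lambda\alpha_ts_{t+1}^2+\mu\alpha_{t+1}s_ts_{t+1}+\nu\eta_Ts_{t+1}.
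\]
It follows that $\lambda\alpha_ts_{t+1}\le\mu\alpha_{t+1}s_t+\nu\eta_T$, which is
also true if $s_{t+1}=0$. Dividing by
$\lambda\alpha_t\alpha_{t+1}\ge\lambda/4$,
\[
\frac{s_{t+1}}{\alpha_{t+1}}\le(1-\gamma)\frac{s_t}{\alpha_t}+4\gamma\eta_T .
\]
Now $s_{t_0}/\alpha_{t_0}\le\sqrt3$, and the chord of an acute angle is at most
its tangent. Therefore
\begin{equation}\label{eq:tan}
\|v_t-\bx\|\le s_t/\alpha_t\le4\eta_T+\sqrt3(1-\gamma)^{t-t_0}\le4\eta_T+\zeta_t .
\end{equation}
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

In $\R^2$ let $K$ be generated by unit vectors $\bx,v$ with $\ip{\bx}{v}=\alpha$.
Choose $f$ with $\ip{f}{v}=1$ and $\ip{f}{\bx}=-1$, and put $\bar A=\bx\bx\T$ and
$E=\eta ff\T$. A unit vector $u=c\bx+c'v$ of $K$ has $c,c'\in[0,1]$, so
$|\ip{f}{u}|\le1$. Hence $\|E\|_K=\eta$. Let $\rho=v\T Av=\alpha^2+\eta>0$. Then
$Av-\rho v$ is orthogonal to $v$, and
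\[
\ip{\bx}{Av-\rho v}=(1+\alpha)\big(\alpha(1-\alpha)-\eta\big)\le0 .
\]
By Theorem \ref{thm:moreau}, $\Pi_KAv=\rho v$. \qed

\subsection{Proof of Proposition \ref{prop:list}}

Consider a run with $\alpha_0\ge\theta$. Since $\Delta\ge1/\sqrt5$, we have
$a_+>2/3$ and $a_-\le3\eta/2\le3\theta/4$. So Theorem \ref{thm:local} applies,
with
\[
t_0\le1+2\sqrt5\,\kappa\log(4/\theta)\le N/4 .
\]
Put $\zeta=2e^{-N/(36\kappa)}$ and $b=(2\sqrt\eta\wedge4\eta_T)+\zeta$. For
$t\ge N/2$ we have $\zeta_t\le\zeta$, $\alpha_t\ge1/2$ and $\|v_t-\bx\|\le b$.

\medskip\noindent\textbf{1) This run has a large quadratic form.} Since
$-\log\alpha\le2(1-\alpha)$ on $[1/2,1]$,
\[
\prod_{t=N/2}^{N-1}\frac{\alpha_t}{\alpha_{t+1}}\ge\alpha_{N/2}\ge e^{-b^2}.
\]
So we can fix $t\in[N/2,N-1]$ with $\alpha_t/\alpha_{t+1}\ge1-2b^2/N$. Let
\[
L=\bx\T Av_t/\alpha_t=\lambda+\bx\T Ev_t/\alpha_t .
\]
Then $|L-\lambda|\le2\nu\eta$, so $0<L\le2\lambda$. By part 3 of Lemma
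\ref{lem:tools}, \eqref{eq:step} and $N\ge16\kappa$,
\[
\hat v\T A\hat v\ge v_N\T Av_N\ge\rho_t\ge L\,\alpha_t/\alpha_{t+1}
\ge L-\nu b^2/4 .
\]

\noindent\textbf{2) The selected vector is accurate.} Let
$s=(1-\ip{\bx}{\hat v}^2)^{1/2}$. Then
$\hat v\T\bar A\hat v\le\lambda-\nu s^2$, and so
\begin{equation}\label{eq:select}
\nu s^2\le\hat v\T E\hat v-\bx\T Ev_t/\alpha_t+\nu b^2/4 .
\end{equation}
This gives $s^2\le3\eta+(\sqrt\eta+\zeta/2)^2$, hence $s\le2\sqrt\eta+\zeta/2$.
Next write
\[
\hat v\T E\hat v-\bx\T Ev_t/\alpha_t
=(\hat v-\bx)\T E(\hat v+\bx)-\bx\T E(v_t/\alpha_t-\bx).
\]
All four vectors on the right lie in $T$. Moreover
$\|\hat v-\bx\|\,\|\hat v+\bx\|=2s$, and by \eqref{eq:tan},
$\|v_t/\alpha_t-\bx\|=s_t/\alpha_t\le4\eta_T+\zeta$. So \eqref{eq:select} also
gives
\[
s^2\le2s\eta_T+\eta_T(4\eta_T+\zeta)+(2\eta_T+\zeta/2)^2 .
\]
This is $(s-\eta_T)^2\le(3\eta_T+\zeta/2)^2$, hence $s\le4\eta_T+\zeta/2$. Finally
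$\ell(\hat v)\le\sqrt2\,s$, which yields \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:det}}

We have $\eta\le1/5$, so $\|A\|_{op}\ge\bx\T A\bx\ge\mu+4\nu/5$. The spacing of
$\mathcal M$ is at most $\kappa\nu/N\le\nu/10$. Hence $\mathcal M$ contains some
$m\in[\mu+\nu/2,\ \mu+3\nu/5]$, and we consider the pass of the algorithm with
this $m$. In this pass
\[
1\le r_m\le r\wedge p,\qquad 2\eta\le\theta\le2/5,\qquad
\bx\T Q\bx\ge\nu/5,\qquad\|Q\|_{op}\le\kappa\nu .
\]
Also $24\kappa\log(4/\theta)\le24\kappa\log(10p^{1/3})\le N$. By Proposition
\ref{prop:list} it suffices to show that the final list $U$ is $\theta$-warm.
Suppose that it is $\theta$-cold. Put $\sigma=1/(4N^2)$. We claim that at every
update of $\Sigma$,
\begin{equation}\label{eq:progress}
\ip{G}{\bx\bx\T-\Sigma}\ge\sigma .
\end{equation}
Note that $\xi\xi\T\preceq\Sigma$, and in particular $\|\xi\|\le1$.

\medskip\noindent\textbf{1) The inner loop is left through the test.} Let
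$g=w/\|w\|$. The test and part 1 of Lemma \ref{lem:cold} give
$\ip{g}{\xi}>|\ip{g}{\bx}|+1/(2N)$. Thus
$g\T\Sigma g\ge\ip{g}{\xi}^2\ge\ip{g}{\bx}^2+\sigma$. Since $G=-gg\T$, this is
\eqref{eq:progress}.

\medskip\noindent\textbf{2) The test fails all $M=16N^2$ times.} Let
$w_0=0,w_1,\dots,w_M$ be the successive values of $w$. For $i<M$ we have
$\ip{w_i}{\xi-\theta u(w_i)}\le\|w_i\|/(2N)$ and $\|\xi-\theta u(w_i)\|\le2$, so
\[
\|w_{i+1}\|^2\le\|w_i\|^2+\|w_i\|/N+4 .
\]
The sequence $f_i=i/(2N)+2\sqrt i$ satisfies
\[
f_{i+1}^2-f_i^2=\Big(\frac1{2N}+2\sqrt{i+1}-2\sqrt i\Big)(f_{i+1}+f_i)
\ge f_i/N+4 .
\]
By induction $\|w_i\|\le f_i$. Let $z=M^{-1}\sum_{i<M}u(w_i)$. Then
$\|\xi-\theta z\|=\|w_M\|/M\le1/N$. Since $B_*\preceq mI$, part 2 of Lemma
\ref{lem:cold} gives $z\T Qz\le z\T(A-B_*)z\le\nu\theta$. Therefore
\[
\xi\T Q\xi=\theta^2z\T Qz+(\xi-\theta z)\T Q(\xi+\theta z)
\le\nu\theta^3+2\kappa\nu/N .
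\]
The largest eigenvalue of $\Sigma^{1/2}Q\Sigma^{1/2}$ is $\xi\T Q\xi$. This matrix
has at most $r_m$ positive eigenvalues: if it is positive definite on a subspace
$V$, then $\Sigma^{1/2}$ is injective on $V$ and $Q$ is positive definite on
$\Sigma^{1/2}V$. Taking its trace,
\[
\ip{Q}{\Sigma}\le r_m\big(\nu\theta^3+2\kappa\nu/N\big)
\le\Big(\frac8{125}+\frac1{50}\Big)\nu\le\frac\nu{10}.
\]
Now $G=Q/\|Q\|_F$ and $\|Q\|_F\le\sqrt p\,\kappa\nu$. So the left side of
\eqref{eq:progress} is at least $1/(10\sqrt p\,\kappa)\ge\sigma$.

\medskip\noindent\textbf{3) Conclusion.} We have $\|G\|_F=1$ and
$\bx\bx\T\in\mathcal D$, and $\Pi_{\mathcal D}$ is non-expansive. By
\eqref{eq:progress}, each update lowers $\|\Sigma-\bx\bx\T\|_F^2$ by at least
$2\sigma^2-\sigma^2=1/(16N^4)$. The initial value is $1-1/p$, so after $16N^4$
updates it would be negative. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:rand}}

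We need two lemmas, one for each term in the exponent.

\begin{lemma}[Gaussian Starts]\label{lem:gauss}
Let $0<\theta\le1/2$ and $g\sim\mathcal N(0,I_p)$. With probability at least
$e^{-8\theta^2\delta}/14$ we have
$\ip{\bx}{\Pi_Kg}\ge\theta\|\Pi_Kg\|>0$.
\end{lemma}

\begin{proof}
Write $g=g_1\bx+g'$ with $g'\perp\bx$, so that $g_1$ and $g'$ are independent. The
map $y\mapsto\|\Pi_Ky\|^2$ is convex by part 1 of Lemma \ref{lem:tools}. Jensen's
inequality gives $\mathbb E\|\Pi_Kg'\|^2\le\delta$, so
$\|\Pi_Kg'\|\le\sqrt{2\delta}$ with probability at least $1/2$. For
$t=2\theta\sqrt{2\delta}>0$,
\[
\PP(g_1\ge t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-t^2}/7 .
\]
When both events occur, $\ip{\bx}{\Pi_Kg}\ge g_1>0$ and
$\|\Pi_Kg\|\le g_1+\sqrt{2\delta}\le g_1/\theta$.
\end{proof}

\begin{lemma}[Uniform Starts]\label{lem:volume}
Let $0<\theta\le1/5$, and let $y\in\R^p$ satisfy $\ip{\bx}{y}\ge1/2$. If $Z$ is
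uniform on $\mathcal C$, then
\[
\PP\big(\ip{\bx}{Z}>2\theta\ \text{ or }\ |\ip{y}{Z}|>4\theta^2\big)
\ge\tfrac12e^{-113p\theta^3}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G=\{z\in\mathcal C:\ip{\bx}{z}\le2\theta,\ |\ip{y}{z}|\le4\theta^2\}$.
Put
\[
t=25\theta^2\le1,\qquad S=\sqrt{1+4t\theta+t^2}\in[1,2],\qquad
\Phi(z)=(z+t\bx)/S .
\]
Let $z\in\mathcal G$. Then $\|z+t\bx\|\le S$. The set $K+N^{-1}\Ball$ is preserved
by adding $t\bx\in K$ and by dividing by $S\ge1$. Hence $\Phi(z)\in\mathcal C$. On
the other hand,
\[
\ip{y}{\Phi(z)}\ge(t/2-4\theta^2)/2>4\theta^2 .
\]
So $\Phi$ maps $\mathcal G$ into $\mathcal C\setminus\mathcal G$. It multiplies
volumes by $S^{-p}$, so $\PP(Z\notin\mathcal G)\ge S^{-p}\,\PP(Z\in\mathcal G)$.
It follows that $\PP(Z\notin\mathcal G)\ge S^{-p}/2$. Finally
$\log S\le2t\theta+t^2/2=50\theta^3+312.5\,\theta^4\le113\theta^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
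Let $\theta=2\eta\vee\frac25p^{-1/2}$, so that $2\eta\le\theta\le2/5$, and put
\[
\pi_0=\tfrac1{14}\exp\{-113(\theta^3p\wedge\theta^2\delta)\}.
\]
As $\delta\le p$, we have
$\theta^3p\wedge\theta^2\delta\le8(\eta^3p\wedge\eta^2\delta)+1$. So for $C$ large
enough the hypothesis on $N$ implies
\[
N\ge p\kappa^2/\theta^2,\qquad N\ge24\kappa\log(4/\theta),\qquad
\pi_0\ge4/\sqrt N .
\]
By Proposition \ref{prop:list} it suffices to show that the final list is
$\theta$-warm with probability at least $1-1/N$.

\medskip\noindent\textbf{1) The case $\delta\le5\theta p$.} Here
$8\theta^2\delta\le40(\theta^3p\wedge\theta^2\delta)$. By Lemma \ref{lem:gauss}
each Gaussian probe makes $U$ $\theta$-warm with probability at least $\pi_0$. All
$N$ of them fail with probability at most $e^{-4\sqrt N}\le1/N$.

\medskip\noindent\textbf{2) The case $\delta>5\theta p$.} Here $\theta<1/5$ and
$\theta^3p\le\theta^2\delta$. Since $\|A\|_{op}\ge\mu+4\nu/5$ and $N\ge4\kappa$,
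the grid contains some $m\in[\mu,\mu+\nu/4]$. Consider the $N$ rounds with this
$m$, and note that $B_*\in\mathcal B_m$.

At the start of a round put $y=(A-B)\bx/\nu$, which is determined by the past.
Since $0\preceq B\preceq mI$ and $m\le\|A\|_{op}$,
\[
\ip{\bx}{y}\ge(\lambda-\nu\eta-m)/\nu\ge1/2,\qquad\|y\|\le\kappa .
\]
Call the round \emph{good} if some $Z_i$ satisfies the event of Lemma
\ref{lem:volume}. Given the past, each $Z_i$ does so with probability at least
$\pi_0-1/N\ge2/\sqrt N$. So all $N$ rounds are good with probability at least
$1-Ne^{-2\sqrt N}\ge1-1/N$.

Suppose that all rounds are good and yet the final list is $\theta$-cold. Fix a
round and a sample $Z_i$ that makes it good. We have $\|\Pi_KZ_i\|\le1$ and
$\|\Pi_KZ_i-Z_i\|\le1/N\le\theta^2/\kappa$. If $\ip{\bx}{Z_i}>2\theta$, then
$\ip{\bx}{v_i}>\theta$, which is excluded. Therefore $|\ip{y}{Z_i}|>4\theta^2$,
and so $|\ip{y}{v_i}|>3\theta^2$. By part 1 of Lemma \ref{lem:cold},
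\[
\theta h(g_i)\ge|\ip{\bx}{g_i}|=\nu|\ip{y}{v_i}|>3\nu\theta^2 .
\]
Thus the step size $h=\max_jh(g_j)$ of this round exceeds $3\nu\theta$.

The matrix $W$ of this round satisfies $\|W\|_F\le1$ and $\ip{A-B}{W}=h$. Part 2
of Lemma \ref{lem:cold} gives $|\ip{A-B_*}{W}|\le\nu\theta$. Hence
$\ip{B_*-B}{W}\ge h-\nu\theta$, and
\[
\|B+hW-B_*\|_F^2\le\|B-B_*\|_F^2-h(h-2\nu\theta)
\le\|B-B_*\|_F^2-3\nu^2\theta^2 .
\]
Projecting onto $\mathcal B_m$ does not increase the distance to $B_*$. Over $N$
rounds the squared distance therefore drops by at least $3p\kappa^2\nu^2$. But it
starts at $\|B_*\|_F^2\le p\mu^2\le p\kappa^2\nu^2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $e_1$ be the first coordinate vector, and put
\[
a=\frac{\eta_0}2,\qquad
\omega=\Big(\frac{\eta_0}2\wedge\frac{\delta_0}{4p}\Big)^{1/2},\qquad
K_0=\{te_1+z:\ z\perp e_1,\ \|z\|\le\omega t\}.
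\]
For a unit vector $b\perp e_1$ define the instance
\[
\bx=ae_1+\sqrt{1-a^2}\,b,\qquad K=K_0+\R_+\bx,\qquad
\bar A=\bx\bx\T,\qquad A=I-e_1e_1\T .
\]
The cone $K$ is generated by a compact convex subset of the hyperplane
$\{u:\ip{e_1}{u}=1\}$, so it is closed and convex. We have
$\lambda=\nu=\kappa=1$ and $\mu=0$. The matrix $A$ does not depend on $b$.

\medskip\noindent\textbf{1) The noise is small on the cone.} Let $P$ be the
orthogonal projector onto the plane spanned by $e_1$ and $\bx$. The matrix
$E=I-e_1e_1\T-\bx\bx\T$ has eigenvalues $\pm a$ on this plane and is the identity
on its orthogonal complement. So for unit vectors $u,v$,
\[
|u\T Ev|\le a+\|(I-P)u\|\,\|(I-P)v\| .
\]
Every $u\in T$ has the form $te_1+z+s\bx$ with $te_1+z\in K_0$ and $s\in\R$, and
then $\|(I-P)u\|\le\|z\|\le\omega t$. If $u\in K$ we may take $s\ge0$, so
$t\le\ip{e_1}{u}\le\|u\|$. Hence
\[
\eta\le a+\omega^2\le\eta_0 .
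\]
For general $u\in T$, projecting onto $\bx^\perp$ gives
$\|u\|\ge t(\sqrt{1-a^2}-\omega)\ge2t/3$. Hence
$\eta_T\le a+9\omega^2/4\le2\eta_0$.

\medskip\noindent\textbf{2) The statistical dimension.} For $u\in K\cap\Ball$,
step 1 gives $\ip{g}{u}\le\|Pg\|+\omega\|g\|$. By part 1 of Lemma
\ref{lem:tools},
\[
\delta\le2\,\mathbb E\|Pg\|^2+2\omega^2\,\mathbb E\|g\|^2
=4+2\omega^2p\le\delta_0 .
\]

\noindent\textbf{3) One projection rarely reveals $b$.} Let $b$ be uniform on the
unit sphere of $e_1^\perp$. Fix $y\in\R^p$, and write
$y-\Pi_{K_0}y=n_1e_1+n'$ with $n'\perp e_1$. This vector has non-positive inner
product with all of $K_0$, so $n_1\le-\omega\|n'\|$. If
$\ip{b}{n'}\le a\omega\|n'\|$, then
\[
\ip{\bx}{y-\Pi_{K_0}y}=an_1+\sqrt{1-a^2}\,\ip{b}{n'}\le0,
\]
and Theorem \ref{thm:moreau} gives $\Pi_Ky=\Pi_{K_0}y$. By Theorem \ref{thm:cap}
and $p-1\ge p/2$,
\[
\PP(\Pi_Ky\ne\Pi_{K_0}y)\le e^{-pa^2\omega^2/4}\le e^{-H_0/64}.
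\]

\noindent\textbf{4) Adaptive algorithms.} Fix the internal randomness of the
algorithm. Run it on $A$, answering its queries with $\Pi_{K_0}$. Let $v$ be the
output of this reference run; if it does not stop within $q$ queries, stop it and
put $v=0$. The queries and the output of this run do not depend on $b$. By step 3,
outside an event of probability $qe^{-H_0/64}$, all its queries have the same
answers under $\Pi_K$. The true run then coincides with the reference run, and
$\hat v=v$. By Theorem \ref{thm:cap}, outside a further event of probability
$2e^{-H_0/64}$ we have $|\ip{v}{b}|\le a\omega$, and so
\[
|\ip{v}{\bx}|\le a+a\omega\le\eta_0 .
\]
Averaging over the internal randomness proves the stated bound for a random $b$.
Hence it holds for some fixed $b$. \qed

\end{document}
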